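\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}

\title{Exact Trade-offs for Multi-access Coded Caching with Large Caches or Large Access Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coded caching with $N\ge2$ files, $K$ caches and $K$ users, each reading $L\le K-2$ cyclically consecutive caches of size $M$. Placement and delivery may be arbitrary, including nonlinear. For all such $N,K,L$, we determine the optimal rate for $M\ge\frac NL(1-\frac{K-1}{\Delta})$, where $\Delta=\binom K2+\binom L2$. The left end of this range is attained by a new coded placement. For $L=K-2$, we determine the entire rate-memory trade-off when $N\ge K+3$, and also when $N=2$ and $K$ is even. For general $r=K-L$ with $K\ge4r^3$ and $N>r$, we determine the optimal rate at every $M\ge N/K$ for which $N/M$ is at distance at least $2r^3/K$ from the integers.
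\end{abstract}

\section{Introduction}
In coded caching \cite{MN}, caches are filled before the demands are known, so that one broadcast can later serve several users. Hachem, Karamchandani and Diggavi \cite{HKD} extended the model to overlapping coverage areas. In their multi-access system, $K$ caches lie on a cycle and each of $K$ users reads $L$ consecutive ones. The basic question is the least worst-case rate $R^*(M)$ for $N$ files and caches of size $M$.

Most answers assume uncoded placement. Under that restriction, reference \cite{RK} gave a converse for $L\ge K/2$ and met it in several cases. Reference \cite{WWCC} recently found the optimal delivery for the cyclically $L$-separated placement. For $N\ge K$, it is within a factor of two of the best uncoded-placement scheme, and it is the best such scheme when $M\le N/K$.

For unrestricted placement and $L>1$, the exact results we know of are the following. The line $R=1-LM/N$ is optimal for $M\ge\frac{N(K-1)}{KL}$ if $L$ divides $K-1$ \cite{SPE} or if $L=K-2$ \cite{VRJ}. Reference \cite{NRc} settled $M\le(N-K+L)/K$ for $N\le K$, and reference \cite{NRl} settled the system $N=K=3$, $L=2$. Chen, Liu and Kang \cite{CLK} achieved $(\frac{K-1}{KL},N-1)$ when $L$ divides $K-1$ and $N\le K$, and showed that this point is optimal for $L=K-1$.

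The placement of \cite{CLK} is arranged so that each user misses exactly one coded block. In this paper, we let each user miss exactly a prescribed \emph{subspace}. A dimension condition guarantees that shared caches can do this without wasting memory. We design subspaces that satisfy the condition and prove converses that match the resulting schemes. This gives the last two segments of $R^*$ for all $N\ge2$ and $L\le K-2$. It gives the whole curve for $L=K-2$ if $N\ge K+3$, or if $N=2$ and $K$ is even. It also gives most of the range $M\ge N/K$ if $N>K-L$ and $K$ is large compared with $(K-L)^3$.

\emph{Notations}:
We write $[n]=\{1,\dots,n\}$, $[u:v]=\{u,\dots,v\}$ and $x^+=\max(x,0)$. Users and caches are indexed modulo $K$. For subspaces $E_k$, we write $E_{[u:v]}=E_u+\dots+E_v$. The linear functionals that vanish on $E$ form the space $E^\perp$.

Our schemes use a sufficiently large finite field $\FF$ of characteristic two. A choice is \emph{generic} if it avoids the zeros of finitely many given nonzero polynomials. If each of finitely many lower bounds on ranks holds for some choice, then they all hold for a generic choice.

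\section{System Model}
A server holds independent, uniformly distributed files $W_1,\dots,W_N$ of unit size. Cache $k\in[K]$ stores a function $Z_k$ of the files, of size at most $M$. User $k$ reads $\C_k=(Z_k,\dots,Z_{k+L-1})$.

After the placement, user $k$ requests file $d(k)$. The server broadcasts a function $X_{\mathbf d}$ of the files, of size at most $R$. User $k$ must recover $W_{d(k)}$ from $\C_k$, $X_{\mathbf d}$ and the demand vector $\mathbf d$.

The pair $(M,R)$ is achievable if this is possible for every $\mathbf d\in[N]^K$, with error probability tending to zero as the file length grows. The infimum of such $R$ is $R^*(M)$. By memory sharing, $R^*$ is convex. We normalize entropies by the file length and omit the vanishing Fano terms. Throughout,
\[
N\ge2,\qquad r=K-L\ge2,\qquad 0\le M\le N/L .
\]

\section{Main Results and Discussions}
Let $\Delta=\binom K2+\binom L2$, and set
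\[
M_1=\frac NL\Big(1-\frac1K\Big),\qquad
M_2=\frac NL\Big(1-\frac{K-1}{\Delta}\Big).
\]

\begin{Theo}\label{t1}
Let $N\ge2$, $1\le L\le K-2$ and $\epsilon=1-LM/N$. For $M_2\le M\le N/L$,
\begin{equation}\label{main}
R^*(M)=\epsilon+\frac{(K\epsilon-1)^+}{\binom K2-\binom L2}.
\end{equation}
That is, $R^*$ joins $(M_2,\frac K\Delta)$, $(M_1,\frac1K)$ and $(\frac NL,0)$ by line segments.
\end{Theo}

\begin{Theo}\label{t2}
Let $L=K-2$, so that $\Delta=L^2+L+1$ and $M_2=NL/\Delta$.

(a) If $N\ge K+3$, then $R^*$ is the piecewise linear function through
\[
(0,K),\ \big(\tfrac NK,\tfrac3K\big),\ \big(M_2,\tfrac K\Delta\big),\ \big(M_1,\tfrac1K\big),\ \big(\tfrac NL,0\big).
\]
On $M\ge N/K$, this holds for every $N\ge3$.

(b) If $N=2$ and $K$ is even, then $R^*$ is the piecewise linear function through
\[
(0,2),\ \big(\tfrac{L+1}\Delta,\tfrac{L^2+2}\Delta\big),\ \big(M_2,\tfrac K\Delta\big),\ \big(M_1,\tfrac1K\big),\ \big(\tfrac2L,0\big).
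\]
On $M\ge(L+1)/\Delta$, this holds for every $K\ge4$.
\end{Theo}

For general $r$, define $\ell_i=\min(L+i-1,K)$ and
\[
\Lambda_s=\ell_1+\dots+\ell_s,\qquad R_s(M)=s-\Lambda_sM/N .
\]
Thus $\Lambda_s=sL+\binom s2$ for $s\le r$, and $\Lambda_K=K^2-\binom{r+1}2$.

\begin{Theo}\label{t3}
(a) If $NL\ge\Lambda_K$, then $R^*(M)=R_K(M)$ for $M\le N/K$.

(b) Let $j<r$, $\kappa$ and $\lambda$ be positive integers with $NL\ge\Lambda_{j+1}$ and
\begin{equation}\label{room}
K\ge\kappa(\lambda+j+1)+2j+1 .
\end{equation}
Then $R^*(M)=R_{j+1}(M)$ whenever
\[
\frac NM=L+j+\theta,\qquad \frac1\lambda\binom{j+1}2\le\theta\le1-\frac{r-j}\kappa .
\]
\end{Theo}

\begin{Cor}\label{c1}
Let $K\ge4r^3$, $N>r$ and $N/K\le M\le N/L$. If $N/M$ is at distance at least $2r^3/K$ from every integer, then
\[
R^*(M)=\sum_{i=L}^{K-1}\Big(1-\frac{iM}N\Big)^+ .
\]
\end{Cor}

Some exception is necessary in Corollary \ref{c1}. The proof of Theorem \ref{t1} shows that the right side of \eqref{main} is a lower bound for every $M$. At $N/M=L+1$, this bound exceeds the sum above.

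\begin{Rem}
For $L=1$, Theorem \ref{t1} and Theorem \ref{t3}(a) reduce to known results for dedicated caches \cite{Tian,YMA}, and our converses build on the arguments given there. The placement needed at $M_1$ can also be obtained from the window encoder of \cite{FLLK}, which re-encodes single-access caches and reuses their broadcast. What is new in Theorem \ref{t1} is the segment $[M_2,M_1]$ for $L\ge2$, both the scheme and the converse. In Theorem \ref{t3}(a), the scheme is that of \cite{WWCC}, and we remove the restriction to uncoded placement from its optimality.
\end{Rem}

\begin{Rem}
The point $(\frac{K-1}{KL},N-1)$ considered in \cite{CLK} lies on the first segment in Theorem \ref{t2}(b). It is therefore achievable and optimal for $N=2$, $L=K-2$ and even $K$, although $L$ does not divide $K-1$. It is not a corner, since the same line continues to rates below one.
\end{Rem}

\section{Proof of Theorem \ref{t1}}
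\subsection{A placement lemma}
\begin{Lem}\label{place}
Let $V$ be a space of dimension $F$. Let $E_1,\dots,E_K$ be subspaces such that, for some integers $e$ and $c$,
\begin{equation}\label{dim}
\dim E_{[k:k+t]}=e+tc\qquad(k\in[K],\ 0\le t\le L).
\end{equation}
Let $A_k:V\to T$ be linear maps, and let $B_k$ be linear maps defined on $T$, such that
\begin{equation}\label{dec}
\begin{aligned}
&B_lA_k\text{ vanishes on }E_l\text{ for }k\ne l,\\
&B_kA_k\text{ is injective on }E_k .
\end{aligned}
\end{equation}
Then $\big(\frac NL(1-\frac eF),\frac{\dim T}F\big)$ is achievable.
\end{Lem}

\emph{Proof}:
Cache $i$ is read by the users in $[i-L+1:i]$. Put $\Psi_i=E_{[i-L+1:i]}^\perp$ and $\delta=F-e-Lc\ge0$. For $u\le v<u+L$, we claim that
\begin{equation}\label{sum}
\Psi_u+\dots+\Psi_v=E_{[v-L+1:u]}^\perp .
\end{equation}
This follows by induction on $v$. Indeed, for $v>u$, the space $E_{[v-L:u]}\cap E_{[v-L+1:v]}$ contains $E_{[v-L+1:u]}$, and \eqref{dim} shows that their dimensions agree. The space \eqref{sum} has dimension $\delta+(v-u+1)c$. For the $L$ caches of user $k$, it equals $E_k^\perp$.

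Start at any cache of user $k$ and add neighboring caches one at a time. This yields a basis of $E_k^\perp$ with $\delta+c$ functionals from the first $\Psi_i$ and $c$ from each of the others. Now regard a file as an element of $V^L$, and use a different starting cache for each of its $L$ components. We obtain a basis of $(E_k^\perp)^L$ with exactly $\delta+Lc=F-e$ functionals from each $\Psi_i^L$.

Such a choice exists for each $k$. Hence $F-e$ generic functionals from each $\Psi_i^L$ give a basis for all $k$ at once. Cache $i$ stores their values on every file, so $M=N(F-e)/(LF)$. User $k$ then knows every component of every file modulo $E_k$.

For each component, the server sends $X=\sum_kA_kW_{d(k)}$. By \eqref{dec}, user $l$ knows $B_lA_kW_{d(k)}$ for all $k\ne l$. It subtracts these from $B_lX$ and obtains $B_lA_lW_{d(l)}$. Together with $W_{d(l)}$ modulo $E_l$, this determines $W_{d(l)}$. \hfill$\square$

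\subsection{Achievability}\label{ach}
Taking $E_k=0$ and $T=0$ gives $(N/L,0)$. Next take $V=\FF^K$, let $E_k$ be the $k$th axis, let $A_k$ be the $k$th coordinate, and let $B_k$ be the identity. This gives $(M_1,1/K)$. It remains to achieve $(M_2,K/\Delta)$.

\begin{itemize}
\item \textbf{Placement Phase}:
Let $V=\FF^{\binom K2}\oplus\FF^{\binom L2}$. The first summand has a basis vector $u_{ki}=u_{ik}$ for each pair of users. We write $W(k,i)$ for the corresponding coordinate of $W\in V$. For each nonadjacent pair, choose a generic vector $g_{ki}=g_{ik}$ in the second summand. For distinct $k,i\in[K]$, put
\[
v_{k,i}=\begin{cases}u_{ki}+g_{ki},&k<i\text{ and }k,i\text{ nonadjacent},\\ u_{ki},&\text{otherwise}.\end{cases}
\]
Let $E_k$ be spanned by the $K-1$ vectors $v_{k,i}$.

Consider $t+1$ consecutive users, with $t\le L\le K-2$. They contain $t$ adjacent pairs and $\binom t2$ nonadjacent pairs. Each adjacent pair has $v_{k,i}=v_{i,k}$, so these users have at most $(t+1)(K-1)-t$ distinct vectors. By looking at the first summand, any further relation must be a combination of the differences $v_{k,i}-v_{i,k}=g_{ki}$ over the nonadjacent pairs. There are at most $\binom L2$ of these, so they are independent. Thus \eqref{dim} holds with $e=K-1$ and $c=K-2$.

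\item \textbf{Delivery Phase}:
The server applies the delivery of \cite{MN} to the pair coordinates and sends
\begin{equation}\label{send}
X_i=\sum_{k\ne i}W_{d(k)}(k,i),\qquad i\in[K].
\end{equation}
This defines $A_k:V\to\FF^K$. Let $B_l$ delete coordinate $l$. The functional $W(k,i)$ vanishes on $E_l$ when $l\notin\{k,i\}$, and the coordinates $W(l,i)$, $i\ne l$, are jointly injective on $E_l$. Hence \eqref{dec} holds, and Lemma \ref{place} gives $(M_2,K/\Delta)$.
\end{itemize}

\subsection{Converse}
Let $h(\ell,i)$ be the average of $H(Z_k,\dots,Z_{k+\ell-1}\mid W_S)$ over all $k\in[K]$ and all sets $S$ of $i$ files. By submodularity, $h$ is concave in each argument. Also $h(0,i)=h(\ell,N)=0$. Therefore, for $1\le\ell\le\ell'\le K$ and $1\le i\le N$,
\begin{equation}\label{han}
\begin{aligned}
h(\ell',i)&\le\frac{\ell'}{\ell}\,h(\ell,i),\\
h(\ell,i)&\ge\frac{N-i}{N-i+1}\,h(\ell,i-1).
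\end{aligned}
\end{equation}
These are the sliding-window inequality of \cite{JML} and a form of Han's inequality. Write $h_0=h(L,0)\le LM$ and $h_1=h(L,1)$.

\begin{Lem}\label{cut}
If $s\in[K]$ and $\Lambda_s\le NL$, then $R^*(M)\ge R_s(M)$ for all $M$.
\end{Lem}

\emph{Proof}:
The hypothesis gives $s\le N$. Let user $i$ request file $i$ for each $i\le s$, and let $X$ be the broadcast. Since user $i$ decodes,
\begin{align*}
H(X\mid Z_{[\ell_i]},W_{[i-1]})\ge{}&H(W_i\mid Z_{[\ell_i]},W_{[i-1]})\\
&+H(X\mid Z_{[\ell_{i+1}]},W_{[i]}).
\end{align*}
Sum over $i$, and average over rotations of the cycle and permutations of the files. This gives $R\ge s-\sum_{i\le s}a_i$, where $a_i=h(\ell_i,i-1)-h(\ell_i,i)$.

Put $b_i=\ell_i+\dots+\ell_s$. We show by downward induction that
\[
a_i+\dots+a_s\le\frac{b_i}{\ell_i(N-i+1)}\,h(\ell_i,i-1).
\]
For $i=s$, this is the second inequality in \eqref{han}. For $i<s$, the induction hypothesis and the first inequality bound the left side by
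\[
h(\ell_i,i-1)-\Big(1-\frac{b_{i+1}}{\ell_i(N-i)}\Big)h(\ell_i,i).
\]
The factor in parentheses is nonnegative, because $b_{i+1}\le\Lambda_s-iL\le(N-i)L$. The second inequality in \eqref{han} now completes the step. At $i=1$, we get $\sum a_i\le\Lambda_sM/N$. \hfill$\square$

\begin{Lem}\label{pair}
For $L+1\le m\le K$, let $\Gamma_m=\binom m2-\binom L2$. Every scheme satisfies
\begin{equation}\label{key}
\frac{m\,h_1}{N-1}+\Gamma_m\,(R-1+h_0-h_1)\ge m-1 .
\end{equation}
\end{Lem}

\emph{Proof}:
Write $G$ for entropy conditioned on $W_N$. Let $Y_k$ consist of the $N-1$ broadcasts in which user $k$ requests $1,\dots,N-1$ in turn and all other users request $N$. Then $(\C_k,Y_k,W_N)$ determines all files.

For $i\ne k$, each broadcast $X$ in $Y_i$ lets user $k$ decode $W_N$. So $R\ge H(W_N\mid\C_k)+G(X\mid\C_k)$, and
\begin{equation}\label{w}
G(Y_i\mid\C_k)\le w_k:=(N-1)\big(R-H(W_N\mid\C_k)\big).
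\end{equation}

Put $Y_{>k}=(Y_{k+1},\dots,Y_m)$ and $Y=Y_{>L+1}$. For $k\le L$, the tuple $(\C_k,Z_{k+L},Y_{k+1},W_N)$ determines all files. Moreover, $\C_k$ contains $Z_{L+1},\dots,Z_{k+L-1}$. Hence
\begin{align*}
N-1\le{}&G(\C_k,Y)+w_k\\
&+G(Z_{k+L}\mid Z_{L+1},\dots,Z_{k+L-1},Y).
\end{align*}
Over $k\in[L]$, the last terms add up to $G(\C_{L+1},Y)-G(Y)$. This step is where the overlap between users is used. For $L+2\le k\le m$, we use instead
\[
N-1\le G(\C_k,Y_{>k})+G(Y_k\mid Y_{>k}).
\]
Here the last terms add up to $G(Y)$.

Add these $m-1$ inequalities, so that $G(Y)$ cancels. Then apply \eqref{w} to each remaining $Y_i$. The result is
\[
(m-1)(N-1)\le\sum_{k=1}^m\big(G(\C_k)+n_kw_k\big),
\]
with nonnegative integers $n_k$ whose sum is
\[
L+(L+1)(m-L-1)+\binom{m-L-1}2=\Gamma_m .
\]
Averaging over rotations and file permutations turns $G(\C_k)$ into $h_1$, and $w_k$ into $(N-1)(R-1+h_0-h_1)$. \hfill$\square$

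Take $m=K$. Since $\Gamma_K\ge2K-3\ge K$ and $h_1\ge\frac{N-1}Nh_0$,
\begin{align*}
\Gamma_K(R-1)&\ge K-1-\Gamma_Kh_0+\Big(\Gamma_K-\frac K{N-1}\Big)h_1\\
&\ge K-1-(\Gamma_K+K)\frac{LM}N .
\end{align*}
This says that $R\ge\epsilon+(K\epsilon-1)/\Gamma_K$. Lemma \ref{cut} with $s=1$ gives $R\ge\epsilon$. The three points of Section \ref{ach} meet these bounds, which proves Theorem \ref{t1}.

\section{Proof of Theorem \ref{t2}}
\subsection{Three or more files}
The next lemma is the case $t=1$ of the determinant scheme in \cite{WWCC}. We include a short version of its proof that applies to every $N$ and $r$.

\begin{Lem}\label{wan}
The pair $\big(N/K,\binom{r+1}2/K\big)$ is achievable.
\end{Lem}

\emph{Proof}:
Split $W_n$ into symbols $W_{n,1},\dots,W_{n,K}$, and store every $W_{n,i}$ in cache $i$. The users who cannot read cache $i$ form an interval $I_i$ of size $r$. Choose linear forms $f_1,\dots,f_K$ in three variables, any three of them independent. The server sends the $\binom{r+1}2$ coefficients of
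\[
\sum_i\sum_{k\in I_i}W_{d(k),i}\prod_{l\in I_i\setminus\{k\}}f_l .
\]
User $k$ removes the terms with $k\notin I_i$ and restricts to the projective line $f_k=0$. Only its $r$ missing symbols remain. They multiply the products $p_x$ of the $f_l$ over $l\in[k-x:k+r-1-x]\setminus\{k\}$, for $0\le x<r$. At the point $f_k=f_{k-x-1}=0$, the form $p_x$ is nonzero and every $p_{x'}$ with $x'>x$ vanishes. So the $p_x$ are independent on the line, and the user decodes. \hfill$\square$

Now let $r=2$. The line $R_2$ passes through $(N/K,3/K)$ and $(M_2,K/\Delta)$. By Lemma \ref{cut}, it is a lower bound when $2L+1\le NL$, which holds for $N\ge3$. The line $R_K$ passes through $(0,K)$ and $(N/K,3/K)$. It is a lower bound when $K^2-3\le N(K-2)$, which holds for $N\ge K+3$. Together with Theorem \ref{t1}, this proves part (a).

\subsection{Two files: converse}
Let $N=2$ and $x=R-1+h_0$. For $m=L+1$ and $m=L+2$, inequality \eqref{key} reads
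\[
Lx+h_1\ge L,\qquad(2L+1)x-(L-1)h_1\ge L+1 .
\]
Add $L-1$ times the first inequality to the second. This gives $\Delta\cdot x\ge L^2+1$, so
\begin{equation}\label{mid}
R+LM\ge2-L/\Delta .
\end{equation}

Now let $K=2n$. Let odd users request $W_1$ and even users request $W_2$, and let $X$ be the broadcast. Put $q_i=H(W_i\mid X)$ and $q=H(W_1,W_2\mid X)\ge2-R$. The caches split into $n$ pairs so that each odd user misses a different pair. All the caches together with $X$ determine both files. By Han's inequality,
\[
\sum_{k\text{ odd}}H(\C_k\mid X,W_1)\ge(n-1)(q-q_1).
\]
For odd $k$, we also have $LM\ge q_1+H(\C_k\mid X,W_1)$. Thus $nLM\ge q_1+(n-1)q$. The even users give the same bound with $q_2$. Since $q_1+q_2\ge q$,
\begin{equation}\label{first}
KLM\ge(K-1)(2-R).
\end{equation}
For $K=4$, this argument parallels the $4/3$ bound for storage over graphs \cite{LS}.

Equality holds in \eqref{first} at $(0,2)$, and in \eqref{mid} at $(M_2,K/\Delta)$. The two lines meet at $(\frac{L+1}\Delta,\frac{L^2+2}\Delta)$. Part (b) follows once we achieve this point for every $K=L+2\ge4$.

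\subsection{Two files: achievability}
Use $V$ and $E_k$ from Section \ref{ach}, and regard each file as one element of $V$. Relabel the caches so that cache $t$ is the one that users $t$ and $t+1$ cannot read. Then $\Psi_t=(\sum_{i\ne t,t+1}E_i)^\perp$. Any $L+1$ consecutive $E_i$ span $V$, so $\delta=0$, and \eqref{sum} gives
\begin{equation}\label{direct}
\dim\Psi_t=L,\qquad E_k^\perp=\bigoplus_{t\ne k-1,k}\Psi_t .
\end{equation}
For the same reason, $\Psi_t$ has rank $L$ on each of $E_t$ and $E_{t+1}$. Its kernels there are spanned by $v_{t,t-1}$ and $v_{t+1,t+2}$, respectively.

\textbf{Placement Phase}:
Cache $t$ stores $L+1$ generic functionals of $(W_1,W_2)$ from $\Psi_t\oplus\Psi_t$. We view $\C_k$ as a linear map $V^2\to\FF^{L(L+1)}$. It is onto by \eqref{direct}, and it vanishes on $E_k^2$.

\textbf{Delivery Phase}:
Suppose first that all users request one file. The other file enters $\C_k$ with rank at most $L^2$. So each user knows $L$ independent functionals of the requested file alone, and $\Delta-L=L^2+1$ generic functionals of that file serve everyone.

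Now suppose that the set $D_n$ of users requesting file $n$ is nonempty for both $n=1,2$. Define $\phi_n:V\to\FF^K$ by
\[
\phi_n(W)_i=\sum_{l\in D_n\setminus\{i\}}W(l,i).
\]
In characteristic two, the coordinates indexed by $D_n$ sum to zero. So $\phi_n$ has rank at most $K-1$. Consider $x=\sum_ix_iv_{k,i}\in E_k$.
\begin{itemize}
\item If $k\in D_n$, then $\phi_n(x)_i=x_i$ for $i\ne k$. Hence $\phi_n$ has rank $K-1$ and $V=E_k\oplus\ker\phi_n$.
\item If $k\notin D_n$, then only coordinate $k$ of $\phi_n(x)$ can be nonzero, and it equals $\sum_{l\in D_n}x_l$.
\end{itemize}
Put
\[
U^+=\ker\phi_1\oplus\ker\phi_2,\quad U_k=U^+\cap E_k^2,\quad U^-=\sum_kU_k .
\]
The space $U_k$ has dimension $L$ and lies in the component of the file that user $k$ does not request. In that component, it contains $v_{k,i}$ exactly when $d(i)=d(k)$. Let $\sigma_t=1$ if $d(t)=d(t+1)$, and $\sigma_t=0$ otherwise. When $\sigma_t=1$, the spaces $U_t$ and $U_{t+1}$ share $v_{t,t+1}$. Therefore
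\begin{equation}\label{Uminus}
\dim U^-\le KL-\sum_t\sigma_t .
\end{equation}

We will show that, for every $k$,
\begin{enumerate}
\item[(i)] $\C_k$ has rank $L(L+1)$ on $U^+$;
\item[(ii)] $\C_k$ is injective on $U^-/U_k$.
\end{enumerate}
Given these, extend $U^-$ by generic vectors of $U^+$ to a space $U$ of dimension $KL=L(L+1)+L$. The kernel of $\C_k$ on $U$ is then exactly $U_k$. The server sends $(W_1,W_2)$ modulo $U$, using $2\Delta-KL=L^2+2$ symbols. User $k$ learns $(W_1,W_2)$ modulo $U_k$, and hence learns its file.

Both (i) and (ii) are rank conditions. It therefore suffices to satisfy each one by some placement, which may depend on $\mathbf d$ and $k$. Rotate the indices so that the user is $0$ and its caches are $1,\dots,L$.

We use the defect form of Rado's theorem \cite[Sec.~11.2]{Oxley}. It states that if $p$ vectors are chosen from each of the subspaces $Y_1,\dots,Y_L$, then the largest possible dimension of their span is
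\[
\min_{Q\subseteq[L]}\Big(\dim\sum_{t\in Q}Y_t+p\,(L-|Q|)\Big).
\]

\emph{Proof of (i)}:
Say $d(0)=1$. Let cache $t$ store a basis of $\Psi_t$ applied to $W_1$, and one functional of $\Psi_t$ applied to $W_2$. The $L^2$ functionals of $W_1$ are independent on $\ker\phi_1$, because $V=E_0\oplus\ker\phi_1$.

The other $L$ functionals must be independent modulo $S=E_0^\perp\cap(\ker\phi_2)^\perp$, which has dimension $(K-1)-1=L$. For $|Q|\ge2$, the space $\sum_{t\in Q}\Psi_t$ has dimension at least $|Q|L-L\ge|Q|$ modulo $S$. For $Q=\{t\}$, note that the functionals in $S$ involve only pair coordinates. The only such functionals in $\Psi_t$ are the multiples of $W(t,t+1)$. Since $L\ge2$, we get $\Psi_t\not\subseteq S$. Rado's theorem with $p=1$ gives (i).

\emph{Proof of (ii)}:
Let $\rho(Q)$ be the rank of $\sum_{t\in Q}(\Psi_t\oplus\Psi_t)$ on $U^-$. By \eqref{Uminus} and Rado's theorem with $p=L+1$, it suffices to prove
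\begin{equation}\label{rado}
\rho(Q)\ge(L+1)|Q|-\sum_{t=0}^{L+1}\sigma_t\qquad(Q\subseteq[L]).
\end{equation}
Only $\Psi_{i-1}$ and $\Psi_i$ can be nonzero on $U_i$. So $\rho(Q)$ is the sum of the ranks of the maximal intervals of $Q$. Let $[u:v]$ be such an interval, of size $n$.

\emph{Case 1: $\sigma_z=0$ for some $z\in[u:v]$.}
For $u\le i\le z$, choose a subspace of $U_i$ of dimension $L-\sigma_{i-1}$ on which $\Psi_i$ is injective. For $z<i\le v+1$, choose one of dimension $L-\sigma_i$ on which $\Psi_{i-1}$ is injective. These exist by the kernels found after \eqref{direct}.

Take $x_i$ from these subspaces, and suppose that all functionals of the interval vanish on $\sum x_i$. The vectors $x_z$ and $x_{z+1}$ lie in different file components, so $\Psi_z\oplus\Psi_z$ forces both to be zero. Moving outward from $z$, every $x_i$ is zero. Thus
\[
\rho([u:v])\ge(L+1)n+(L-n)-\sum_{t=u-1}^{v+1}\sigma_t .
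\]
If $n=L$, this is \eqref{rado}. If $n<L$, it implies
\begin{equation}\label{run}
\rho([u:v])\ge(L+1)n-\sum_{t=u-1}^{v}\sigma_t .
\end{equation}

\emph{Case 2: all users in $I=[u:v+1]$ request one file, say $W_2$.}
We show that $\rho([u:v])\ge nL$, which again gives \eqref{run}. Let $\xi\in\Psi_u+\dots+\Psi_v$, applied to the first component, vanish on $U_i$ for all $i\in I$. By \eqref{direct}, it is enough to show that $\xi=0$.

The functional $\xi$ vanishes on $E_i$ for $i\notin I$. By the description of $U_i$, there are scalars $\alpha_i$, zero outside $I$, such that
\[
\xi(v_{i,l})=\alpha_i\,\mathbf 1[l\in D_1]\qquad\text{for all }i\ne l .
\]
Fix $l_0\in D_1$. Then $\alpha_{l_0}=0$. For $i=l_0\pm1$, we have $v_{i,l_0}=v_{l_0,i}$, so $\alpha_i=0$ as well. For nonadjacent $i$ and $l$,
\[
\xi(g_{il})=\alpha_i\mathbf 1[l\in D_1]+\alpha_l\mathbf 1[i\in D_1].
\]
The vector of these values has length $\binom K2-K=\binom L2+L-1$. It lies in a subspace of dimension at most $K-3=L-1$ that depends only on $D_1$ and $l_0$. It also lies in the row space of the generic matrix with columns $g_{il}$, which has dimension $\binom L2$. By genericity, these two subspaces meet only in zero.

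Hence $\alpha_i=\xi(g_{il_0})=0$ for all remaining $i$. So $\xi$ vanishes on every $E_i$, and $\xi=0$.

The ranges $[u-1:v]$ of different maximal intervals are disjoint. Summing \eqref{run} therefore proves \eqref{rado}, and completes the proof of Theorem \ref{t2}.

\section{Proof of Theorem \ref{t3}}
Lemma \ref{cut} gives both converses. Memory sharing between $(0,K)$ and the point of Lemma \ref{wan} then gives (a).

In (b), the interval for $\theta$ has rational endpoints in $(0,1)$. By memory sharing, it suffices to treat $\theta=b/c$, where $c=a+b$ and $a,b$ are positive integers. Note that $\lambda>j$. Put
\[
e=jc+b,\quad F=e+Lc,\quad \tau=\tbinom{j+1}2c+(j+1)b .
\]
Then $M=\frac NL(1-\frac eF)$ and $R_{j+1}(M)=\tau/F$. We construct the data of Lemma \ref{place} with $\dim T=\tau$.

\subsection{The broadcast space}
We use a code on a graph in the sense of \cite{Tanner}. Join two users if their cyclic distance is at most $j$, and let each edge carry a vector in $\FF^c$. At vertex $l$, impose $jc-b$ generic linear checks on the $2jc$ incident symbols. Their solutions form an MDS code $P_l$ of dimension $e$.

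A \emph{word on} a vertex set $I$ assigns values to the edges meeting $I$ and satisfies the checks in $I$. Its part at vertex $l$ is $z_l\in P_l$. A \emph{window} is an interval of $j+1$ vertices.

Any $j$ edges at a vertex can be prescribed freely in $P_l$. By adding vertices one at a time, every word on part of a window extends to the window. The same count shows that the words on a window form a space of dimension $\sum_{i=0}^j(e-ic)=\tau$.

\begin{Lem}\label{fill}
Let $I$ be an interval of $n$ vertices, with $\lambda\le n\le K-j$. Any values on the edges leaving $I$ extend to a word on $I$.
\end{Lem}

\emph{Proof}:
We need the checks in $I$ to have full row rank on the symbols of the edges inside $I$. Their coefficients are generic, so it suffices to match each check to a distinct such symbol incident to its vertex.

Any $q$ vertices of $I$ span at most $\sum_{i=0}^{q-1}\min(i,j)$ edges, with equality for $I$ itself. Hence the number of edges inside $I$ that meet a set $Q\subseteq I$ is at least
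\begin{align*}
\sum_{i=n-|Q|}^{n-1}\min(i,j)&\ge\frac{|Q|}n\sum_{i=0}^{n-1}\min(i,j)\\
&=|Q|\Big(j-\frac1n\binom{j+1}2\Big)\ge|Q|(j-\theta).
\end{align*}
These edges carry at least $|Q|(jc-b)$ symbols. Hall's theorem gives the matching. \hfill$\square$

By \eqref{room}, $K\ge\lambda+3j+2$. Lemma \ref{fill} applies to the complement of a window, so every word on a window extends to the whole cycle. Let $T$ be a generic $\tau$-dimensional space of words on the whole cycle. Then restriction to any window is a bijection from $T$ onto the words on that window. Define
\[
J_i=\{z\in T:\ z_l=0\text{ for }l\in[i:i+j-1]\}.
\]

\begin{Lem}\label{span}
Any $\lambda+j+1$ consecutive spaces $J_i$ span $T$.
\end{Lem}

\emph{Proof}:
Put $n=\lambda+j+1$, and rotate so that the indices are $1,\dots,n$. Let $y\in T$. No edge joins the windows $[0:j]$ and $[n:n+j]$. By Lemma \ref{fill}, there is a word $z$ on $[0:n+j]$ that agrees with $y$ on the first window and vanishes on the second.

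Let $y^{(i)}\in T$ agree with $z$ on $[i:i+j]$. Then $y^{(0)}=y$, $y^{(n)}=0$ and $y^{(i-1)}-y^{(i)}\in J_i$. Summing these differences proves the lemma. \hfill$\square$

\subsection{The scheme}
\textbf{Placement Phase}:
For each $i\in[K]$, attach a \emph{short block} $S_i=\FF^a$ to the users $[i:i+j-1]$, and a \emph{long block} $\FF^b$ to the users $[i:i+j]$. Let $\tilde V$ be the direct sum of all blocks. Let $\tilde E_k$ be the sum of those attached to user $k$. Since $L+j+1\le K$, we have $\dim\tilde E_{[k:k+t]}=e+tc\le F$ for $t\le L$.

Put $D=Kc-F=(r-j)c-b$. The upper bound on $\theta$ gives $D\le\kappa a$. Choose a generic map $\pi:\FF^D\to\tilde V$. Let $V=\tilde V/\operatorname{im}\pi$, and let $E_k$ be the image of $\tilde E_k$. By genericity, $\dim V=F$ and $\operatorname{im}\pi$ meets each $\tilde E_{[k:k+L]}$ only in zero. So \eqref{dim} holds.

\textbf{Delivery Phase}:
Let $B_lz=z_l$. We define $A_k$ on $\tilde V$, beginning with the blocks attached to $k$.

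For $x,y\ge0$ with $x+y\le j$, let $P(x,y)\subseteq P_k$ consist of the vectors that vanish on all edges from $k$ into $[k-x:k+y]$. Its dimension is $e-(x+y)c$. Extend such a vector by zero to a word on $[k-x:k+y]$, then to a window, and then to an element of $T$. We call the result a \emph{lift}. It vanishes at every vertex of $[k-x:k+y]$ other than $k$.

Consider the block attached to $[k-x:k+y]$.
\begin{itemize}
\item If it is long, then $x+y=j$. Choose a basis of $P(x,y)$, which has $b$ vectors.
\item If it is short, then $x+y=j-1$. The spaces $P(x+1,y)$ and $P(x,y+1)$ meet only in zero, since $(j+1)c>e$. Choose $a$ vectors that complete their sum to $P(x,y)$.
\end{itemize}
For $x+y\le j-2$, counting dimensions gives $P(x,y)=P(x+1,y)+P(x,y+1)$. So the $e$ chosen vectors span $P(0,0)=P_k$ and form a basis of it. Let $A_k$ send a basis of each block to lifts of its chosen vectors. Then $B_kA_k$ is injective on $\tilde E_k$.

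Set $A_k=0$ on the other long blocks. On each of the other $K-j$ short blocks, let $A_k$ be a linear map $\beta_i:S_i\to J_i$. For any choice of the $\beta_i$, the map $B_lA_k$ vanishes on $\tilde E_l$ for all $l\ne k$.

It remains to choose the $\beta_i$ so that $A_k\pi=0$, for then $A_k$ is well defined on $V$. Let $\pi_i$ be the $S_i$-component of $\pi$. It suffices that the linear map
\[
(\beta_i)_i\longmapsto\sum_i\beta_i\pi_i\in\operatorname{Hom}(\FF^D,T)
\]
be onto. This is a rank condition on $\pi$, so one example is enough.

The $K-j$ available indices are consecutive. By \eqref{room}, they contain $\kappa$ disjoint intervals of size $\lambda+j+1$. Split the coordinates of $\FF^D$ into $\kappa$ groups of size at most $a$. On the $p$th interval, let every $\pi_i$ be the projection onto the $p$th group. By Lemma \ref{span}, that interval produces every linear map from the $p$th group to $T$. Thus the map is onto, \eqref{dec} holds, and Lemma \ref{place} proves (b).

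\subsection{Proof of Corollary \ref{c1}}
Put $\eta=2r^3/K\le1/2$, and fix $j\in[r-1]$. Since $N>r$ and $\binom r2\le L$, we have $\Lambda_{j+1}\le NL$.

For $\theta\in[\eta,\frac12]$, take $\lambda=\lceil\binom{j+1}2/\eta\rceil$ and $\kappa=2(r-j)$. Then $\lambda+j+1\le r^2/\eta$ and $\kappa\le2(r-1)$. For $\theta\in[\frac12,1-\eta]$, take $\lambda=j(j+1)$ and $\kappa=\lceil(r-j)/\eta\rceil$. Then $\lambda+j+1\le r^2$ and $\kappa\le2(r-1)/\eta$. In both cases,
\[
\kappa(\lambda+j+1)\le K-2r^2/\eta\le K-2j-1 .
\]
Theorem \ref{t3}(b) gives $R^*(M)=R_{j+1}(M)$, which is the stated sum.

\section{Examples}
\begin{ex}
Let $K=4$ and $L=2$, so that $\Delta=7$. Split each file into seven parts $x_{12},x_{13},x_{14},x_{23},x_{24},x_{34},y$. For every file, the caches store
\[
\begin{array}{ll}
Z_1:\ x_{23},\ y\oplus x_{13};&Z_2:\ x_{34},\ y\oplus x_{13}\oplus x_{24};\\[2pt]
Z_3:\ x_{14},\ y\oplus x_{24};&Z_4:\ x_{12},\ y .
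\end{array}
\]
User $1$ obtains $x_{23}$, $x_{34}$ and $x_{24}$ of every file from $Z_1$ and $Z_2$. The four sums \eqref{send} then give it $x_{12}$, $x_{13}$ and $x_{14}$ of its own file. Finally, it recovers $y$ from $Z_1$. The other users decode in the same way.

This achieves the optimal rate $4/7$ at $M=2N/7$. At the same cache size, memory sharing between the points of \cite{WWCC} and \cite{VRJ} gives $17/28$. For two files, the whole trade-off has the corners
\[
(0,2),\ (\tfrac37,\tfrac67),\ (\tfrac47,\tfrac47),\ (\tfrac34,\tfrac14),\ (1,0).
\]
\end{ex}

\begin{ex}
The systems plotted in \cite{CLK} are $(N,K,L)=(2,5,2)$, $(2,7,3)$ and $(2,9,4)$. Theorem \ref{t1} gives the optimal points $(\frac7{11},\frac5{11})$, $(\frac12,\frac7{24})$ and $(\frac{17}{42},\frac3{14})$, respectively. It also gives the optimal rate at every larger cache size.
\end{ex}

\section{Conclusions}
We determined the last two segments of the cyclic multi-access trade-off for all $N\ge2$ and $L\le K-2$, with no restriction on the code. For $L=K-2$, we obtained the entire trade-off if $N\ge K+3$, or if $N=2$ and $K$ is even. For $N>K-L$ and $K-L=o(K^{1/3})$, we obtained it on all but a vanishing fraction of $[N/K,N/L]$.

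The trade-off for general parameters remains open. For $L=K-2$, our theorems do not cover $M<N/K$ when $3\le N\le K+2$, or $M<(L+1)/\Delta$ when $N=2$ and $K$ is odd.

\end{document}
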